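\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Pitchfork bifurcation of beliefs over signed social networks through one eigenvector equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the multi-option pitchfork theorem of Bizyaeva, Franci and Leonard. The theorem describes the equilibria of their belief formation model near the loss of neutrality, when the leading eigenvalue is real and simple. We write the nonlinearity as a state-dependent matrix and find the equilibria as eigenvectors. One fixed-point equation then covers symmetric, asymmetric and biased agents, without Lyapunov--Schmidt reduction, center manifolds or singularity theory. The original statement needs corrections, which we justify by counterexamples. Two coefficients change. For biased agents with weakly asymmetric or symmetric responses, the cubic coefficient is required to be negative, the admissible size of the bias depends on its direction, and uniqueness is asserted outside an explicit window of biases that is empty in the symmetric case.
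\end{abstract}

\section{Introduction}

In models of collective decision-making with saturating interactions, a group leaves its neutral state through a bifurcation \cite{gray,fontan,tunable}. Bizyaeva, Franci and Leonard \cite{bfl} study this transition for agents who communicate over one signed graph about options related by a second signed graph. Their main result on equilibria, \cite[Theorem 5.1]{bfl}, concerns a simple real leading eigenvalue and has three parts. Odd response functions produce a pitchfork, asymmetric responses produce a transcritical bifurcation, and a small bias selects a stable equilibrium. This theorem is our subject. All references to \cite{bfl} are to its arXiv version.

The proof in \cite{bfl} expands a Lyapunov--Schmidt reduction to third order, which involves the inverse of the Jacobian on its range. It then applies three results from \cite{gs}: the recognition theorem for the pitchfork, the theorem that transfers stability from the reduced equation, and the analysis of the universal unfolding. Recent treatments of constrained agents \cite{thota} and of graphons \cite{xing} also proceed by reduction and unfolding. The classical alternative combines the existence theorem of Crandall and Rabinowitz \cite{cr71}, formulas for the derivatives of the branch, their exchange of stability theorem \cite{cr73}, and a separate theory of imperfect bifurcation \cite{kk,lsw}.

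We use instead a linear eigenvalue problem. The model has the form $\dot Z=-dZ+uF(Z)+b$, and $F(Z)=M(Z)Z$ for a matrix $M(Z)$ of secant slopes. When $b=0$, a small nonzero equilibrium near the bifurcation is therefore a multiple of the leading eigenvector $x(M(Z))$ of that matrix:
\[
Z=s\,x(M(Z)).
\]
This equation has no singularity, since its right side is a contraction for small $s$. A bias is absorbed by subtracting from $F$ a term in the direction of $b$, after which the same equation applies.

This paper makes three contributions. 1) We derive all three parts of the theorem from this equation, using only linear algebra, calculus and stability by linearization. No derivative of the solution curve beyond the first has to be computed. 2) We remove the assumption of small asymmetry from the transcritical case. 3) We correct two coefficients and the hypotheses of the biased case, and show by examples that the statement fails without these changes.

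Several ingredients are borrowed. Solving $M(Z)Z=\xi Z$ as a fixed point of the eigenvector map is the self-consistent field method of numerical linear algebra \cite{bai,jarlebring}. The curve that it yields is a finite-dimensional case of the one in \cite{cr71}, obtained there by dividing by the amplitude and inverting a bordered linearization. Comparing a solution with its own linearization is a familiar device for concave nonlinearities \cite{kras}. Treating the size of an imperfection as an unknown goes back at least to \cite{kk}, and reading stability from the slope of a branch to \cite{cr73}. Our contribution is to combine them into one short argument, which invokes none of these results.

Section \ref{sec:background} fixes notation and Section \ref{sec:model} recalls the model. Section \ref{sec:lin} treats the linearization and the eigenvector equation. Section \ref{sec:pitchfork} contains the theorem and the examples, and Section \ref{sec:final} closes with remarks. The Appendix gives the proofs.

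\section{Background \label{sec:background}}

\subsection{Notation and mathematical preliminaries}

We write $\ip{x}{y}=x^Ty$, $\otimes$ for the Kronecker product, $\mathbf 1_n$ for the vector of $n$ ones, and $x^n$ for the entrywise $n$th power of a vector. Smooth means $C^\infty$, and simple means algebraically simple. We use Lyapunov's indirect method \cite[Chapter 4]{khalil}: an equilibrium is locally exponentially stable if every eigenvalue of its Jacobian has negative real part, and unstable if some eigenvalue has positive real part. We also need a standard fact about matrices.

\begin{proposition}[Simple eigenvalues] \label{prop:eig}
Let $K_0$ be a simple real eigenvalue of a real matrix $L$ whose other eigenvalues have smaller real part. Let $v,w$ be real right and left eigenvectors for $K_0$ with $\ip{w}{v}=1$. Every real $M$ near $L$ has a simple real eigenvalue $\xi(M)$ with right and left eigenvectors $x(M),\ell(M)$. These are smooth in $M$, equal $K_0,v,w$ at $M=L$, and satisfy $\ip{w}{x(M)}=1$. The other eigenvalues of $M$ have real part below $K_0-\Delta$ for a fixed $\Delta>0$.
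\end{proposition}

\subsection{Signed graphs}

A signed graph is represented by its adjacency matrix $A$, which has entries in $\{-1,0,1\}$ and zero diagonal. The matrix of absolute values of its entries is $|A|$. Graphs may be directed and need not be connected or balanced.

\section{Nonlinear belief formation dynamics \label{sec:model}}

There are $N_a$ agents and $N_o$ options. The communication graph has adjacency matrix $A_a$ and the belief system graph has adjacency matrix $A_o$. The state $Z\in\R^N$, $N=N_aN_o$, lists the beliefs $z_{ij}$ of agent $i$ about option $j$, agent by agent. The model \cite[Eq.~(3)]{bfl} is
\begin{equation} \label{eq:model}
\dot Z=-dZ+uF(Z)+b,
\end{equation}
\begin{equation} \label{eq:F}
F_{ij}(Z)=S_1\Big(\alpha z_{ij}+\gamma\sum_k (A_a)_{ik}z_{kj}\Big)
+\sum_{l} S_2\Big((A_o)_{jl}\Big(\beta z_{il}+\delta\sum_k (A_a)_{ik}z_{kl}\Big)\Big).
\end{equation}
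Here $d>0$ is the damping, $u\ge0$ the attention, $b\in\R^N$ the bias, and $\alpha,\beta,\gamma,\delta\ge0$ are gains. The responses $S_1,S_2$ are smooth, bounded and increasing, with $S_m(0)=0$ and $S_m'(0)=1$. In \cite{bfl} each $S_m$ is written as an odd function plus an asymmetry $g_m$, so that $g_m''(0)=S_m''(0)$.

\section{Eigenvector analysis \label{sec:lin}}

\subsection{Linearization}

The Jacobian of \eqref{eq:model} is $J(Z,u)=-dI+uDF(Z)$, and
\[
L:=DF(0)=\alpha\, I\otimes I+\gamma\, A_a\otimes I+\beta\, I\otimes A_o+\delta\, A_a\otimes A_o .
\]
The spectral hypothesis of \cite[Theorem 5.1]{bfl} is the following.

\begin{assumption}[Simple real leading eigenvalue] \label{ass}
Among the pairs $(\lambda,\mu)$ of eigenvalues of $A_a$ and $A_o$, counted with multiplicity, exactly one pair $(\lambda_a,\mu_o)$ maximizes $\operatorname{Re}(\gamma\lambda+\beta\mu+\delta\lambda\mu)$. This pair is real, and $K_0:=\alpha+\gamma\lambda_a+\beta\mu_o+\delta\lambda_a\mu_o>0$.
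\end{assumption}

Choose real right and left eigenvectors $v_a,w_a$ for $\lambda_a$ and $v_o,w_o$ for $\mu_o$, with $\ip{w_a}{v_a}=\ip{w_o}{v_o}=1$. Put
\[
v=v_a\otimes v_o,\qquad w=w_a\otimes w_o,\qquad u^*=d/K_0,\qquad \phi(Z)=\ip{w}{F(Z)-LZ}.
\]
Keeping the indices of \cite{bfl}, define the cubic and quadratic coefficients
\[
K_1=D^3\phi(0)[v,v,v],\qquad K_2=D^2\phi(0)[v,v].
\]

\begin{lemma}[Spectrum and coefficients] \label{lem:coef}
Under Assumption \ref{ass}, $L,K_0,v,w$ satisfy the hypotheses of Proposition \ref{prop:eig}. With $p=\alpha+\gamma\lambda_a$ and $q=\beta+\delta\lambda_a$,
\begin{align}
K_1&=\big(S_1'''(0)\,p^3+S_2'''(0)\,\mu_o q^3\big)\ip{w_a}{v_a^3}\ip{w_o}{v_o^3}, \label{eq:K1}\\
K_2&=\big(S_1''(0)\,p^2\ip{w_o}{v_o^2}+S_2''(0)\,q^2\ip{w_o}{|A_o|v_o^2}\big)\ip{w_a}{v_a^2}. \label{eq:K2}
\end{align}
\end{lemma}

For $b=0$ the neutral state is thus stable for $u<u^*$ and unstable for $u>u^*$. Moreover, for $(Z,u)$ near $(0,u^*)$, all eigenvalues of $J(Z,u)$ have negative real part except possibly $\eta=-d+u\,\xi(DF(Z))$. The sign of $\eta$ decides stability. It can be found from a single test vector $y$, because
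\begin{equation} \label{eq:test}
\eta\,\ip{\ell}{y}=\ip{\ell}{J(Z,u)\,y},\qquad \ell:=\ell(DF(Z))=w+O(\|Z\|).
\end{equation}

\subsection{The curve of nonlinear eigenvectors}

The next lemma is used once for unbiased agents and once for biased agents.

\begin{lemma}[Eigenvector curve] \label{lem:curve}
Let $L,K_0,v,w$ be as in Proposition \ref{prop:eig}, and let $G:\R^N\to\R^N$ be smooth with $G(0)=0$ and $DG(0)=L$. There is a smooth curve $Z(s)=sv+O(s^2)$, with $\ip{w}{Z(s)}=s$, such that the solutions of
\[
G(Z)=\xi Z,\qquad Z\ne0,
\]
with $(Z,\xi)$ near $(0,K_0)$ are exactly $Z=Z(s)$, $\xi=\ip{w}{G(Z(s))}/s$, for small $s\neq0$. If $G$ is odd, so is $Z(s)$. The neighborhoods, and bounds on the first four derivatives of $Z(s)$, depend on $G$ only through a bound on its first five derivatives in a fixed ball about $0$.
\end{lemma}

\section{Belief equilibria: pitchfork bifurcation \label{sec:pitchfork}}

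We now state \cite[Theorem 5.1]{bfl} in corrected form. The graphs, the gains, $d$ and the eigenvectors are fixed throughout.

\begin{theorem}[Multi-option pitchfork bifurcation] \label{thm:main}
Consider \eqref{eq:model} under Assumption \ref{ass}. For $b=0$, the equilibria near $(Z,u)=(0,u^*)$ consist of the line $Z=0$ and one smooth curve $(Z(s),u(s))$ with $Z(0)=0$, $u(0)=u^*$ and $Z'(0)=v_a\otimes v_o$.

1) \textbf{Unbiased agents with symmetric response.} If $S_1,S_2$ are odd, the bifurcation is a symmetric pitchfork:
\[
Z(-s)=-Z(s),\qquad u(-s)=u(s)=u^*-\frac{u^*K_1}{6K_0}s^2+O(s^4).
\]
If $K_1<0$ $(>0)$, the nonzero equilibria form one pair $\pm Z^*(u)$ for each $u>u^*$ $(u<u^*)$ close to $u^*$, and they are locally exponentially stable (unstable).

2) \textbf{Unbiased agents with asymmetric response.} If $K_2\ne0$, the bifurcation is transcritical:
\[
u(s)=u^*-\frac{u^*K_2}{2K_0}s+O(s^2).
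\]
For each $u\ne u^*$ close to $u^*$ there is one nonzero equilibrium $Z^*(u)$ near $0$, and $\ip{v}{Z^*(u)}$ has the sign of $K_2(u^*-u)$. It is unstable for $u<u^*$ and locally exponentially stable for $u>u^*$.

3) \textbf{Biased agents.} Suppose $K_1<0$ and $K_b:=\ip{w}{b}\ne0$. Let $R$ bound $1/|K_1|$, $\|b\|/|K_b|$ and the absolute values of the first five derivatives of $S_1,S_2$ on $[-1,1]$. There are $\varepsilon>0$ and a closed ball $B$ about $0$, depending only on $R$, with the following property. If $\|b\|,|S_1''(0)|,|S_2''(0)|\le\varepsilon$, then for all $u$ close enough to $u^*$ (depending on $b,S_1,S_2$) there is exactly one equilibrium $Z^*(u)\in B$ with
\[
\sign\ip{v}{Z^*(u)}=\sign K_b,
\]
and it is locally exponentially stable. It is the only equilibrium in $B$ whenever
\begin{equation} \label{eq:window}
K_2K_b\ge0\qquad\text{or}\qquad |K_b|>3u^*|K_2|^3/K_1^2 ,
\end{equation}
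in particular whenever $S_1,S_2$ are odd.
\end{theorem}

In \cite{bfl} the type of a bifurcation is identified through the normal form of its reduced equation. That description follows from Theorem \ref{thm:main}. To state it, let $Y(s,u)$ be the unique point near $0$ with $\ip{w}{Y}=s$ and $-dY+uF(Y)\in\R v$. The reduced function is $f(s,u)=\ip{w}{-dY+uF(Y)}$.

\begin{corollary}[Normal forms] \label{cor:nf}
Up to a smooth positive factor and a smooth increasing change of coordinate $y=y(s)$, the function $f$ near $(0,u^*)$ equals $(u-u^*)y+\sign(K_1)y^3$ in part 1) if $K_1\ne0$, and $(u-u^*)y+\sign(K_2)y^2$ in part 2).
\end{corollary}

Parts 1) and 2) contain the corresponding conclusions of \cite{bfl}, and part 2) no longer requires small $S_m''(0)$. In part 3), smallness of $S_m''(0)$ is also assumed in the proof in \cite{bfl}. The remaining differences are corrections, since the statement as printed is false.

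First, \cite{bfl} has $\mu_o^3$ in place of $\mu_o$ in \eqref{eq:K1}, and $\mu_o^2\ip{w_o}{v_o^2}$ in place of $\ip{w_o}{|A_o|v_o^2}$ in \eqref{eq:K2}. The two versions of $K_1$ agree in sign in the common case $S_1'''(0),S_2'''(0)<0$ and $\lambda_a,\mu_o\ge0$. The printed values are the true coefficients of the variant of \eqref{eq:F} in which the sum over $l$ is moved inside $S_2$, and our proof applies unchanged to that variant.

Second, part 3) appears in \cite{bfl} without the condition $K_1<0$, without \eqref{eq:window}, and without saying that the admissible size of $b$ depends on its direction. One network shows that none of these corrections can be omitted.

\begin{example}[Coefficients and the sign of $K_1$] \label{ex:coef}
Let $A_a=A_o=I-\mathbf 1_3\mathbf 1_3^T$, with eigenvalues $-2,1,1$. Let $\alpha=\beta=0$, $\gamma=\frac12$, $\delta=1$. Assumption \ref{ass} holds with $\lambda_a=\mu_o=-2$ and $K_0=3$, the other eigenvalues of $L$ being $\pm\frac32$ and $-3$. Take $v_a=v_o=\mathbf 1_3$ and $w_a=w_o=\frac13\mathbf 1_3$. For $b=t\mathbf 1_9$ we have $K_b=t$, and the line $Z=z\mathbf 1_9$ is invariant, with
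\begin{equation} \label{eq:line}
\dot z=-dz+u\big(S_1(-z)+2S_2(2z)\big)+t .
\end{equation}
For $S_1(y)=\frac15\tanh 5y$ and $S_2=\tanh$, the bracket is $3z+3z^3+O(z^5)$. At $t=0$ the pitchfork is subcritical, as $K_1=18$ predicts, whereas the printed formula gives $-78$. For small $t>0$ and $u=u^*$, the small equilibrium of \eqref{eq:line} is negative and unstable, so part 3) fails without the condition on $K_1$. If instead $S_1''(0)=12\tau$ and $S_2''(0)=-\tau$, the bracket has second derivative $K_2=4\tau$ at $0$, whereas the printed formula gives $-4\tau$.
\end{example}

\begin{example}[Bias against asymmetry]
On the same network take $S_1=\tanh$, $S_2(y)=\tanh(y-\tau\tanh y^2)$ and $t=u^*\tau^3$, with $\tau>0$ small. The bracket in \eqref{eq:line} is $3z-8\tau z^2-5z^3+O(z^4)$, so $K_1=-30$. At $u=u^*$, the substitution $z=\tau y$ turns the equilibrium equation into $1-8y^2-5y^3+O(\tau)=0$. The left side alternates in sign at $y=-2,-1,0,1$. Thus three equilibria occur arbitrarily near $0$, for arbitrarily small bias and asymmetry.
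\end{example}

\begin{example}[Direction of the bias]
On the same network take $S_1=S_2=\tanh$ and $Z=\tau\,\mathbf 1_3\otimes(3,-2,-2)^T$, with $\tau>0$ small. This state is an equilibrium at $u=u^*$ for the bias $b=dZ-u^*F(Z)=O(\tau)$. Here $K_b=-u^*\phi(Z)=\frac{55}{3}u^*\tau^3+O(\tau^5)>0$, but $\ip{v}{Z}=-3\tau<0$. Hence no single bound on $\|b\|$ serves all directions.
\end{example}

\section{Discussion and final remarks \label{sec:final}}

The matrix in the proof has a network interpretation. For $G=F$, each entry of $M(Z)$ is the corresponding entry of $L$ multiplied by a positive gain $S_m(y)/y$, where $y$ is the input to the response that carries this coupling. Near the bifurcation, a nonzero unbiased equilibrium is therefore exactly a leading eigenvector of a reweighted network with the original signs. The iteration $Z\mapsto s\,x(M(Z))$ computes it at a geometric rate.

Apart from the formulas \eqref{eq:K1} and \eqref{eq:K2}, the argument uses the Kronecker structure only to identify the leading eigenvalue of $L$. It does rely on that eigenvalue being real and simple, and it does not address the Hopf bifurcation studied in \cite{acc} and \cite[Section VI]{bfl}.

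\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:eig}}

A simple real root of the characteristic polynomial continues to a smooth real root $\xi(M)$, and the other roots vary continuously. The adjugate $C=\operatorname{adj}(\xi(M)I-M)$ satisfies $MC=CM=\xi(M)C$. At $M=L$ it is a nonzero multiple of $vw^T$, because $K_0I-L$ has a one-dimensional kernel. Take $x=Cv/\ip{w}{Cv}$ and $\ell=C^Tw/\ip{w}{Cv}$. \qed

\subsection*{Proof of Lemma \ref{lem:coef}}

As in \cite{acc}, triangularize $A_a$ and $A_o$ over $\mathbb C$. In the product basis $L$ is triangular with diagonal entries $\alpha+\gamma\lambda+\beta\mu+\delta\lambda\mu$, one for each pair. Multiplication shows $Lv=K_0v$, $w^TL=K_0w^T$ and $\ip{w}{v}=1$. Next,
\[
F_{ij}(sv)=S_1\big(sp\,(v_a)_i(v_o)_j\big)+\sum_l S_2\big(sq\,(A_o)_{jl}(v_a)_i(v_o)_l\big).
\]
Differentiate two or three times at $s=0$ and pair with $w$. Since $(A_o)_{jl}^2=|A_o|_{jl}$, $(A_o)_{jl}^3=(A_o)_{jl}$ and $w_o^TA_o=\mu_ow_o^T$, this gives \eqref{eq:K2} and \eqref{eq:K1}. \qed

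\subsection*{Proof of Lemma \ref{lem:curve}}

Put $M(Z)=\int_0^1DG(tZ)\,dt$, so that $G(Z)=M(Z)Z$ and $M(0)=L$. For small $Z$, the only eigenvalue of $M(Z)$ near $K_0$ is the simple eigenvalue $\xi(M(Z))$, with eigenvector $X(Z):=x(M(Z))$. Hence a small $Z\ne0$ satisfies $G(Z)=\xi Z$ for some $\xi$ near $K_0$ if and only if
\begin{equation} \label{eq:fix}
Z=sX(Z)
\end{equation}
for some $s\ne0$. Pairing with $w$ gives $s=\ip{w}{Z}$ and $\xi=\ip{w}{G(Z)}/s$.

For small $s$, the map $sX$ sends a fixed closed ball about $0$ into its interior and has Lipschitz constant at most $\frac12$. So \eqref{eq:fix} has a unique solution $Z(s)$ there. By the implicit function theorem it is smooth, with $Z'=(I-sDX(Z))^{-1}X(Z)$. This gives $Z'(0)=v$. It also gives the uniform bounds, since a bound on five derivatives of $G$ determines the ball and bounds four derivatives of $X$ on it. If $G$ is odd, then $X$ is even, and uniqueness gives $Z(-s)=-Z(s)$. \qed

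\subsection*{Proof of Theorem \ref{thm:main}}

For $b=0$ the equilibrium equation is $F(Z)=(d/u)Z$. Lemma \ref{lem:curve} with $G=F$ gives the curve, with
\begin{equation} \label{eq:u}
d/u(s)=K_0+\phi(Z(s))/s .
\end{equation}
The quotient extends smoothly by $0$ at $s=0$, because $\phi(Z(s))=O(s^2)$.

1) and 2) In case 1), $F$ is odd, so $Z(s)$ is odd and $u(s)$ is even. Let $n=3$ in case 1) and $n=2$ in case 2). Then $F(Z)=LZ+P(Z)+O(\|Z\|^{n+1})$ with $P$ homogeneous of degree $n$, and $\kappa:=\ip{w}{P(v)}$ equals $K_1/6$ or $K_2/2$, respectively. By \eqref{eq:u},
\begin{equation} \label{eq:branch}
u(s)-u^*=-(u^*/K_0)\,\kappa s^{n-1}+O(s^n).
\end{equation}
For stability, use the equilibrium $Z=Z(s)$ itself as the test vector. From $dZ=uF(Z)$ and Euler's identity $DP(Z)Z=nP(Z)$,
\[
JZ=u\big(DF(Z)Z-F(Z)\big)=(n-1)u^*s^nP(v)+O(s^{n+1}).
\]
Since $\ip{\ell}{Z}=s+O(s^2)$, \eqref{eq:test} gives
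\[
\eta=(n-1)u^*\kappa s^{n-1}+O(s^n).
\]
If $\kappa\ne0$, then $\eta$ and $u(s)-u^*$ have opposite signs for small $s\ne0$. By \eqref{eq:branch}, the smooth function $u(s)$ is strictly monotone on each side of $0$, which gives the number of equilibria. Finally, $\ip{v}{Z(s)}=s\|v\|^2+O(s^2)$ has the sign of $s$. This proves 1) and 2).

3) Replacing $(v,w)$ by $(-v,-w)$ reverses $K_b$ and $K_2$ and preserves $K_1$, so assume $K_b>0$. Put $e=b/K_b$ and $G(Z)=F(Z)-\phi(Z)e$. Then $\ip{w}{e}=1$, $\|e\|\le R$, $G(0)=0$, $DG(0)=L$ and $\ip{w}{G(Z)}=K_0\ip{w}{Z}$. Let $Z(s)$ now be the curve of Lemma \ref{lem:curve} for this $G$. Along it $\xi=K_0$, and by that lemma the estimates below depend only on $R$.

\emph{Equilibria and stability.} At $u=u^*$ the vector field \eqref{eq:model} equals
\[
u^*\big(G(Z)-K_0Z\big)+\big(K_b+u^*\phi(Z)\big)e .
\]
The first term is orthogonal to $w$ and $e$ is not, so the sum vanishes only when both terms do. The equilibria near $0$ are therefore the points $Z(s)$ with
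\[
h(s):=-u^*\phi(Z(s))=K_b .
\]
On the curve the vector field is $(K_b-h(s))e$. Differentiating gives $JZ'=-h'e$, so $\eta\ip{\ell}{Z'}=-h'\ip{\ell}{e}$ by \eqref{eq:test}. Both inner products are $1+O(s)$. Hence $\eta<0$ wherever $h'>0$.

\emph{The function $h$.} We have $D\phi(0)=0$ and $D^2\phi(0)=O(\varepsilon)$. The chain rule gives
\[
h(0)=h'(0)=0,\qquad h''(0)=-u^*K_2,\qquad
h'''(0)=-u^*\big(K_1+3D^2\phi(0)[v,Z''(0)]\big)=u^*|K_1|+O(\varepsilon).
\]
So there is $r_0>0$ such that, for all small $\varepsilon$ and $|s|\le r_0$, we have $h'''(s)\ge u^*|K_1|/2$, the stability criterion above holds, and $\ip{v}{Z(s)}$ has the sign of $s$. Choose $B$ so small that Lemma \ref{lem:curve} applies in $B$ and $|\ip{w}{Z}|\le r_0$ on $B$. Then choose $r\in(0,r_0]$ with $Z([0,r])$ in the interior of $B$.

\emph{Positive roots.} By Taylor's theorem $h(r)\ge u^*(|K_1|r^3/12-|K_2|r^2/2)$. Since $K_2,K_b=O(\varepsilon)$, this exceeds $K_b$ for small $\varepsilon$. Hence $h=K_b$ has a root in $(0,r)$. If $s\in(0,r_0]$ is any root, then $h'(\sigma)>0$ for some $\sigma\in(0,s)$. As $h'$ is convex and $h'(0)=0$, it follows that $h'>0$ on $[\sigma,r_0]$. So the equilibrium $Z(s)$ is exponentially stable and no larger root exists. The positive root is therefore unique.

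\emph{Other roots.} For $-r_0\le s\le0$, Taylor's theorem gives $h(s)\le u^*(-K_2s^2/2-|K_1||s|^3/12)$. The right side is at most $0$ if $K_2\ge0$, and at most $\frac83u^*|K_2|^3/K_1^2$ in any case. Under \eqref{eq:window} there is thus no such root.

This proves 3) at $u=u^*$. The equilibrium found has an invertible Jacobian, so it continues uniquely to nearby $u$ and keeps its stability and sign. Outside a small neighborhood of it, the vector field at $u^*$ is bounded away from zero on the compact set $\{Z\in B:\ip{v}{Z}\ge0\}$, and under \eqref{eq:window} on all of $B$. No other equilibrium appears in these sets for $u$ near $u^*$. \qed

\subsection*{Proof of Corollary \ref{cor:nf}}

Since $Y(0,u)=0$, we have $f=K_0(u-u^*)s+u\phi(Y)$ with $\phi(Y)=O(s^2)$. So $f/s$ is smooth, has $u$-derivative $K_0$ at $s=0$, and vanishes on the graph $u=u(s)$. Hence $f=m(s,u)\,s\,(u-u(s))$ with $m$ smooth and positive. By \eqref{eq:branch}, $u(s)-u^*=-\sign(\kappa)\,y^{n-1}$, where $y=s\,a(s)$ with $a$ smooth and positive. Therefore $f=(m/a)\big((u-u^*)y+\sign(\kappa)y^n\big)$. \qed

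\end{document}
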